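\documentclass[lettersize,journal]{IEEEtran}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tbar}{\vert\kern-0.25ex\vert\kern-0.25ex\vert}
\newcommand{\nm}[1]{{\tbar #1\tbar}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title{A Short Convergence Proof for Distributed Learning with Local Immediate Error Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error compensation lets distributed SGD exchange compressed gradients without losing its linear speedup. The LIEC-SGD algorithm of Cheng et al.\ compresses in both directions, and its non-convex convergence theorem needs no bound on the gradients. However, the existing proof goes through five lemmas and estimates the server error and the disagreement of the workers separately. In this work, we prove the theorem from one short lemma and the usual descent step. Specifically, the two errors are orthogonal components of a single vector, and the message of the server cannot lengthen that vector in mean square. The argument gives smaller constants, admits a learning rate five times larger, and does not use strict contraction of the compressor. Finally, we show that the equality of the local gradients, which is assumed inside the original proof, cannot simply be dropped, and we extend the argument to heterogeneous data.
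\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} models are commonly trained by many machines at once. In the worker-server architecture, $N$ workers draw samples from distributions $\mathcal{D}_1,\dots,\mathcal{D}_N$ and jointly minimize
\begin{equation}\label{problem}
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal{D}_i}f_i(x,\xi),
\end{equation}
over $x\in\mathbb{R}^d$. Parallel SGD sends a $d$-dimensional vector to and from every worker in each iteration. Compression lowers this cost, and error compensation~\cite{seide,stich18} preserves convergence by applying the discarded part of each message later.

Cheng et al.~\cite{liec} propose Local Immediate Error Compensated SGD (LIEC-SGD). It uses a $\delta$-contraction operator in both directions, lets each worker apply its own compression error at once, and synchronizes fully every $\lfloor1/\delta\rfloor$ iterations. Their main result \cite[Theorem~1]{liec} concerns $L$-smooth losses and gradient variance at most $\sigma^2$. For a learning rate $\eta<\delta/(10L)$, it bounds the gradients at the averaged models $\bar x_t$ by
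\begin{multline}\label{original}
\frac{1-8\eta L}{T}\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2\\
\le\frac{8(f(x_0)-f^*)}{\eta T}+\Big(\frac{80\eta^2L^2}{\delta^2}+\frac{4\eta L}{N}\Big)\sigma^2 .
\end{multline}
One further hypothesis, $\nabla f_i=\nabla f$ for all $i$, is absent from their statement but is adopted in the proof of \cite[Lemma~4]{liec}.

To our knowledge, \cite{liec} contains the only proof of \eqref{original}. It bounds the disagreement of the workers by an inequality that has the disagreement on both sides. It bounds the server error by a second recursion, solved with a tuned Young's inequality and a geometric series. The first bound is then substituted into the second, and both into a descent inequality. We show that most of this work can be avoided. Our contributions are the following.

\textbf{Simpler Proof.} We follow only the distance from the local models to the virtual SGD iterate. By Pythagoras' theorem and the triangle inequality, it grows by at most two gradient steps per iteration (Lemma~\ref{lem}), and synchronization returns it to zero. One descent inequality then finishes the proof. No convergence result or lemma is imported from other work.

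\textbf{Stronger Statement.} The resulting Theorem~\ref{thm1} implies \eqref{original}, improves each of its constants, and holds for every synchronization period. Table~\ref{table1} compares the two analyses.

\textbf{Role of Heterogeneity.} A two-dimensional example shows that \eqref{original} is false if the hypothesis $\nabla f_i=\nabla f$ is omitted (Proposition~\ref{prop}). A few more lines of the same proof give the corrected bound for heterogeneous data (Theorem~\ref{thm2}).

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $T$ for the number of iterations, $f^*=\inf f$ and $\Delta=f(x_0)-f^*$. A family $u=(u^1,\dots,u^N)$ of random vectors, one per worker, has the average and the root-mean-square norm
\[
\bar u=\frac1N\sum_{i=1}^Nu^i,\qquad
\nm{u}=\Big(\frac1N\sum_{i=1}^N\E\|u^i\|^2\Big)^{1/2}.
\]
The associated inner product is $\ip{\cdot}{\cdot}$. A single vector is identified with the family whose members all equal it.

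\begin{table}[t]
\caption{Comparison of the Two Analyses of LIEC-SGD.}
\label{table1}
\centering
\begin{tabular}{lcc}
\toprule
 & \cite[Theorem 1]{liec} & Theorem~\ref{thm1}\\
\midrule
Auxiliary lemmas & 5 & 1\\
Error sequences estimated & 2 & 1\\
Self-bounding inequality & Yes & No\\
Strict contraction used & Yes & No\\
\midrule
\multicolumn{3}{l}{\emph{With period $\lfloor1/\delta\rfloor$:}}\\
Learning rate & $\eta<\delta/(10L)$ & $\eta\le\delta/(2L)$\\
Factor on the left of \eqref{original} & $1-8\eta L$ & $1$\\
Constants on the right & $8,\ 80,\ 4$ & $4,\ 8,\ 2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Distributed Training}
Local SGD saves communication by averaging the models only periodically. \cite{stich19} analyzes it by comparing the local models with a virtual sequence, following the perturbed iterate method of~\cite{mania}. \cite{wang} treats non-convex losses with identical data and no bound on the gradients. From that analysis we borrow the device of keeping the negative local-gradient term in the descent inequality and using it to cancel the drift. For heterogeneous data we adopt the dissimilarity condition used in~\cite{scaffold}.

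\subsection{Gradient Compression}
Top-$k$ and random-$k$ sparsification~\cite{stich18} and the scaled sign operator~\cite{karimireddy} are standard contraction operators. They are biased, and \cite{beznosikov} exhibits three quadratics on which distributed gradient descent with top-$1$ compression diverges. Our example in Proposition~\ref{prop} is of the same kind.

\subsection{Error-compensation Framework}
\cite{stich18,karimireddy} analyze error compensation by subtracting the stored error from the model. \cite{stich20} develops this into a common framework for delays, compression and local steps. The virtual sequence below is the instance of this construction already used in~\cite{liec}. \cite{tang,zheng} keep error variables on both the workers and the server. The closest predecessor of LIEC-SGD is CSER~\cite{cser}, which also applies residuals immediately and already allows the gradient compressor to have $\delta=0$. However, CSER has no server error, and its analysis assumes bounded gradients. Recent analyses of error feedback and bidirectional compression~\cite{thomsen,begunov} concern other algorithms. The step we add to these techniques is the joint estimate \eqref{key} for the server error and the worker disagreement.

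\section{Methodology}
\subsection{Problem Setup}
\subsubsection{Definition}
We use the compressors of~\cite{liec} and also admit the endpoint $\delta=0$.
\begin{definition}[$\delta$-contraction operator]\label{def}
Let $0\le\delta\le1$. A possibly random map $\C:\mathbb{R}^d\to\mathbb{R}^d$ is a $\delta$-contraction operator if $\E\|x-\C(x)\|^2\le(1-\delta)\|x\|^2$ for every $x$.
\end{definition}

\subsubsection{Assumptions}
As in~\cite{liec}, $f^*$ is finite and the randomness of a compressor is independent of its input. Given the past, the stochastic gradients of an iteration are unbiased and independent across workers.
\begin{assumption}[Lipschitzian gradient]\label{a1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
For all $i$ and $x$,
\[
\E_{\xi\sim\mathcal{D}_i}\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2 .
\]
\end{assumption}
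\begin{assumption}[Identical gradients]\label{a3}
$\nabla f_i=\nabla f$ for all $i$.
\end{assumption}
These are the hypotheses under which \cite{liec} proves \eqref{original}. For the extension we relax the last one as follows.
\begin{assumption}[Bounded dissimilarity]\label{a4}
There are $\zeta\ge0$ and $\rho\ge1$ such that, for all $x$,
\[
\frac1N\sum_{i=1}^N\|\nabla f_i(x)\|^2\le\zeta^2+\rho\|\nabla f(x)\|^2 .
\]
\end{assumption}

\subsection{LIEC-SGD Algorithm}
Algorithm~\ref{alg} restates LIEC-SGD with an arbitrary integer period $H\ge1$. The choice $H=\lfloor1/\delta\rfloor$ gives exactly \cite[Algorithm~1]{liec}. We denote the message of the server by $q_t$, so that $p_t$ can denote the family of messages of the workers.

\begin{algorithm}[tb]
\caption{LIEC-SGD~\cite{liec} with period $H$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Models $x_0^i=x_0$, server error $e_0=0$, learning rate $\eta>0$.
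\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Worker $i$:} $g_t^i=\nabla f_i(x_t^i,\xi_t^i)$
\IF{$H$ does not divide $t+1$}
\STATE \textbf{Worker $i$:} $p_t^i=\C(g_t^i)$
\STATE \textbf{Server:} $v_t=e_t+\bar p_t$, $\ q_t=\C(v_t)$, $\ e_{t+1}=v_t-q_t$
\STATE \textbf{Worker $i$:} $x_{t+1}^i=x_t^i-\eta(q_t+g_t^i-p_t^i)$
\ELSE
\STATE \textbf{All:} $x_{t+1}^i=\bar x_t-\eta(e_t+\bar g_t)$, $\ e_{t+1}=0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Discussion.} If the workers averaged their models at time $t$ and applied the pending server error, they would all hold $y_t=\bar x_t-\eta e_t$. Their offsets from this point are
\[
x_t^i-y_t=(x_t^i-\bar x_t)+\eta e_t .
\]
The first term averages to zero over the workers and the second is common to them, so the two are orthogonal. The server sends everyone the same message, which therefore acts on the common component alone and replaces it by its compression residual. That residual is no longer than the input in mean square. This is why the downlink needs no analysis of its own.

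\subsection{Theoretical Analysis}
We distinguish three cases by what is assumed about the local gradients. Complete proofs are in the appendix.

$\bullet$ \textbf{Case 1: analysis with Assumptions~\ref{a1}--\ref{a3}}
\begin{theorem}\label{thm1}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\eta\le\frac1{2LH}$. For every $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2\\
\le\frac{4\Delta}{\eta T}+\Big(8\eta^2L^2H(H-1)+\frac{2\eta L}{N}\Big)\sigma^2 .
\end{multline*}
\end{theorem}

\begin{remark}
For $H=\lfloor1/\delta\rfloor$, every $\eta\le\delta/(2L)$ is admissible and $H(H-1)\le1/\delta^2$. Hence Theorem~\ref{thm1} implies \eqref{original} on the whole range $\eta<\delta/(10L)$.
\end{remark}

\begin{corollary}[{\cite[Corollary 1]{liec}}]\label{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold, and take $\delta>0$, $H=\lfloor1/\delta\rfloor$ and
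\[
\eta=\big(\sqrt{T/N}+L+T^{1/3}\delta^{-2/3}\big)^{-1}.
\]
For every $T\ge1$, with a constant depending only on $L,\sigma,\Delta$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2
=O\Big(\frac1{\sqrt{NT}}+\frac1{(\delta T)^{2/3}}+\frac1T\Big).
\]
\end{corollary}

\begin{remark}
The parameter $\delta$ does not appear in Theorem~\ref{thm1}, so the rate comes from the synchronization period alone. The theorem even covers $\C\equiv0$, where Algorithm~\ref{alg} is Local SGD. For that special case, \cite{wang} has a sharper drift term, of order $H-1$ in place of $H(H-1)$.
\end{remark}

$\bullet$ \textbf{Case 2: analysis with Assumptions~\ref{a1} and \ref{a2} only}
\begin{proposition}\label{prop}
There is a problem satisfying Assumptions~\ref{a1} and~\ref{a2}, with $N=3$, $d=2$ and top-$1$ compression, for which \eqref{original} fails for every $T\ge2$ and every $0<\eta<\delta/(10L)$.
\end{proposition}
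Thus any proof of \eqref{original} needs some restriction on heterogeneity.

$\bullet$ \textbf{Case 3: analysis with Assumptions~\ref{a1}, \ref{a2} and \ref{a4}}
\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold and let $\eta\le\frac1{4LH\sqrt\rho}$. For every $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2\\
\le\frac{8\Delta}{\eta T}+\frac{4\eta L\sigma^2}{N}+12\eta^2L^2H(H-1)(\sigma^2+2\zeta^2).
\end{multline*}
\end{theorem}

\begin{remark}
The other two settings of~\cite{liec} fall under Assumption~\ref{a4}. Second moments bounded by $M^2$ give $(\zeta,\rho)=(M,1)$, and the strong growth condition gives $\zeta=0$. Theorem~\ref{thm2} also shows that \eqref{original} holds unchanged whenever $\rho=1$ and $\zeta^2\le2\sigma^2$.
\end{remark}

\section{Conclusion}
We have given a short proof of the convergence theorem of LIEC-SGD, with better constants and a wider range of learning rates. Measuring the local models against the virtual iterate merges the two errors of the algorithm into one quantity that the message of the server cannot increase. The same argument handles heterogeneous data at the price of one additional term, which cannot be removed altogether.

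\appendices
\section{Theoretical Analysis}
\subsection{Useful Inequalities}
Write $h_t^i=\nabla f_i(x_t^i)$. We use three standard facts.
\begin{itemize}
\item \textbf{Pythagoras' theorem.} Since $\sum_i(u^i-\bar u)=0$,
\begin{equation}\label{pyth}
\nm{u}^2=\nm{u-\bar u}^2+\nm{\bar u}^2\ge\nm{\bar u}^2 .
\end{equation}
\item \textbf{Compression.} Conditioning on $u$ in Definition~\ref{def} gives
\begin{equation}\label{comp}
\nm{u-\C(u)}\le\nm{u}.
\end{equation}
\item \textbf{Variance.} Given the past, the noises $g_t^i-h_t^i$ are centered and independent, so Assumption~\ref{a2} gives
\begin{equation}\label{var}
\nm{g_t}^2\le\nm{h_t}^2+\sigma^2,\quad
\nm{\bar g_t}^2\le\nm{\bar h_t}^2+\frac{\sigma^2}{N}.
\end{equation}
\end{itemize}
By \eqref{comp}, \eqref{var}, Assumption~\ref{a1} and induction on $t$, all norms below are finite.

\subsection{Proofs of Theoretical Results}
Put $y_t=\bar x_t-\eta e_t$ and $z_t^i=x_t^i-y_t$, so that $y_0=x_0$ and $\bar z_t=\eta e_t$. In a compressed iteration, $\bar x_t$ changes by $-\eta(q_t+\bar g_t-\bar p_t)$ and $e_t$ changes by $\bar p_t-q_t$. Hence
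\begin{equation}\label{virtual}
y_{t+1}=y_t-\eta\bar g_t .
\end{equation}
Line 8 of Algorithm~\ref{alg} shows that \eqref{virtual} also holds in a synchronizing iteration, and that $z_t=0$ whenever $H$ divides $t$. Below, $\sum_t$ runs over $0\le t<T$.

\begin{lemma}\label{lem}
$\sum_t\nm{z_t}^2\le2\eta^2H(H-1)\sum_t\nm{g_t}^2$.
\end{lemma}
\begin{IEEEproof}
In a compressed iteration, $z_{t+1}=w-\eta q_t$, where
\[
w=z_t+\eta\bar g_t-\eta(g_t-p_t),\qquad \bar w=\eta(e_t+\bar p_t)=\eta v_t .
\]
The vector $q_t=\C(v_t)$ is common to all workers, so \eqref{pyth} and \eqref{comp} give
\begin{align}
\nm{z_{t+1}}^2&=\nm{w-\bar w}^2+\eta^2\nm{v_t-\C(v_t)}^2\nonumber\\
&\le\nm{w-\bar w}^2+\nm{\bar w}^2=\nm{w}^2 .\label{key}
\end{align}
The same two facts bound $\nm{\bar g_t}$ and $\nm{g_t-p_t}$ by $\nm{g_t}$. The triangle inequality applied to $w$ therefore yields
\begin{equation}\label{step}
\nm{z_{t+1}}\le\nm{z_t}+2\eta\nm{g_t}.
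\end{equation}
Fix a period $J=\{t<T: kH\le t<(k+1)H\}$. For $t=kH+j\in J$, iterate \eqref{step} from $z_{kH}=0$ and apply the Cauchy--Schwarz inequality to the $j$ resulting terms:
\[
\nm{z_t}^2\le4\eta^2j\sum_{s\in J}\nm{g_s}^2 .
\]
Sum over $t\in J$, using $\sum_{j<H}j=H(H-1)/2$, and then over the periods.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm1}}]
Smoothness of $f$ along the step \eqref{virtual}, unbiasedness, \eqref{var} and $\nm{\bar h_t}\le\nm{h_t}$ give
\begin{multline}\label{descent}
\E f(y_{t+1})-\E f(y_t)\\
\le-\eta\ip{\nabla f(y_t)}{h_t}+\frac{\eta^2L}{2}\Big(\nm{h_t}^2+\frac{\sigma^2}{N}\Big).
\end{multline}
By Assumptions~\ref{a1} and~\ref{a3}, $\nm{h_t-\nabla f(y_t)}^2\le L^2\nm{z_t}^2$. Expanding the square, this reads
\begin{equation}\label{polar}
2\ip{\nabla f(y_t)}{h_t}\ge\nm{\nabla f(y_t)}^2+\nm{h_t}^2-L^2\nm{z_t}^2 .
\end{equation}
Set $Y=\sum_t\nm{\nabla f(y_t)}^2$, $B=\sum_t\nm{h_t}^2$ and $Z=L^2\sum_t\nm{z_t}^2$. Insert \eqref{polar} into \eqref{descent}, sum over $t$ and multiply by $2/\eta$:
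\begin{equation}\label{sum}
Y+(1-\eta L)B\le R+Z,\qquad R:=\frac{2\Delta}{\eta}+\frac{\eta LT\sigma^2}{N}.
\end{equation}
Since $\nm{\bar x_t-y_t}=\nm{\bar z_t}\le\nm{z_t}$, it follows that
\begin{align}
\sum_t\E\|\nabla f(\bar x_t)\|^2&\le2Y+2Z\nonumber\\
&\le2R+4Z-2(1-\eta L)B.\label{final}
\end{align}
Let $\kappa=\eta^2L^2H(H-1)$. Lemma~\ref{lem} and \eqref{var} give $4Z\le8\kappa(B+T\sigma^2)$, and $\eta L\le\frac1{2H}$ gives $4\kappa\le1-\frac1H\le1-\eta L$. So the right side of \eqref{final} is at most $2R+8\kappa T\sigma^2$. Divide by $T$.
\end{IEEEproof}

This completes the proof of the main theorem. The remaining proofs concern the supplementary statements.

\begin{IEEEproof}[\textbf{Proof of Corollary~\ref{cor}}]
The choice of $\eta$ gives $\eta H\le(\delta T)^{-1/3}$, $\eta/N\le1/\sqrt{NT}$ and
\[
\frac1{\eta T}=\frac1{\sqrt{NT}}+\frac LT+\frac1{(\delta T)^{2/3}} .
\]
If $\delta T\ge8L^3$, then $\eta\le\frac1{2LH}$, and substitution in Theorem~\ref{thm1} proves the claim.

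Otherwise $\eta T\le(\delta T)^{2/3}<4L^2$. The term $(\delta T)^{-2/3}$ then exceeds $1/(4L^2)$, so it suffices to bound the gradients by a constant. Inequality \eqref{step} holds trivially in synchronizing iterations too. Together with \eqref{virtual}, it gives $\nm{x_t-x_0}\le3\eta\sum_{s<t}\nm{g_s}$. Hence both $\nm{g_t}$ and $\nm{\nabla f(\bar x_t)}$ are at most
\[
b_t=\sigma+\|\nabla f(x_0)\|+3\eta L\sum_{s<t}\nm{g_s},
\]
and so $b_{t+1}\le(1+3\eta L)b_t$. Smoothness gives $\|\nabla f(x_0)\|^2\le2L\Delta$. Thus $b_t\le\exp(12L^3)(\sigma+\sqrt{2L\Delta})$ for all $t<T$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Proposition~\ref{prop}}]
Take exact gradients of $f_i(x)=\frac12\|x+c_i\|^2$ with
\[
c_1=(2,1),\qquad c_2=(1,3),\qquad c_3=(-3,-4),
\]
and start at $x_0=0$. Then $\nabla f(x)=x$, $L=1$ and $\sigma=\Delta=0$, so the right side of \eqref{original} is zero. The top-$1$ operator keeps the coordinate of largest magnitude, so $\delta=\frac12$ and $H=2$. The first messages of the workers are $(2,0)$, $(0,3)$ and $(0,-4)$. Thus $\bar g_0=0$, $\bar p_0=(\frac23,-\frac13)$ and $q_0=(\frac23,0)$, which gives $\bar x_1=(0,-\frac\eta3)$. For $T\ge2$ and $0<\eta<\frac1{20}$, the left side of \eqref{original} is at least $(1-8\eta)\eta^2/(9T)>0$.
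\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm2}}]
Put $a_t^i=\nabla f_i(y_t)-\nabla f(y_t)$ and $\tilde h_t=h_t-a_t$. The family $\tilde h_t$ has the same average as $h_t$, and
\[
\|\tilde h_t^i-\nabla f(y_t)\|=\|\nabla f_i(x_t^i)-\nabla f_i(y_t)\|\le L\|z_t^i\|.
\]
These are the only properties of $h_t$ used in \eqref{descent}--\eqref{final}. So those inequalities hold with $\tilde h_t$ in place of $h_t$ and $B=\sum_t\nm{\tilde h_t}^2$.

Let $S=\sigma^2+2\zeta^2$. By \eqref{var}, \eqref{pyth}, Assumption~\ref{a4} and $\rho\ge1$,
\begin{align*}
\nm{g_t}^2&\le\sigma^2+2\nm{a_t}^2+2\nm{\tilde h_t}^2\\
&\le S+2\rho\big(\nm{\nabla f(y_t)}^2+\nm{\tilde h_t}^2\big).
\end{align*}
The learning rate satisfies $\kappa\rho\le\frac1{16}$ and $\eta L\le\frac14$. Lemma~\ref{lem} and then \eqref{sum} give
\[
Z\le2\kappa TS+\tfrac14(Y+B)\le2\kappa TS+\tfrac13(R+Z),
\]
that is, $Z\le3\kappa TS+R/2$. The right side of \eqref{final} is therefore at most $4R+12\kappa TS$. Divide by $T$.
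\end{IEEEproof}

\end{document}
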